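# Container-Based Robust MPC for Constant Model Mismatch Without a Common Gain, With a Nearly Maximal Region of Attraction Under Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concentric-container and varying-tube controller of Han, Zhang, Shi and Zhao guarantees constraint satisfaction, recursive feasibility and convergence to a neighborhood of the origin. It needs one feedback gain and one invariant set that serve all admissible models. This paper removes that requirement for the constant part of the model mismatch, using a quadratic program of the same form. Under design conditions that reduce to the original ones when the constant part is known, the three guarantees hold, and the state eventually converges exponentially to a minimal invariant set.

For bounded polytopic constraints, a compact model set, and sufficiently small additive and time-varying multiplicative disturbances, the conditions can be met if and only if each model is stabilizable. The region of attraction then contains $1-\varepsilon$ times a convex set that includes both the maximal robust control invariant set and a neighborhood of the origin. With a finite library of references, it contains any given compact subset of the interior of the largest region attainable by a causal controller without disturbances. The admissible disturbance level depends on $\varepsilon$ or on that subset, and the library is obtained nonconstructively.

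## I. Introduction

Model predictive control (MPC) enforces constraints by planning with a model, and robust MPC (RMPC) keeps this ability when the model is inexact. Two kinds of error are usually distinguished. Additive disturbance (AD) does not depend on the trajectory, whereas multiplicative disturbance (MD) grows with the state and input.

Han et al. [1] confine predicted states and inputs to scaled copies of one polytope, called containers. This bounds the MD and allows the varying tubes of [2] to be used with few decision variables. The main result for their method, CC-VT RMPC, is [1, Theory 1]. It gives constraint satisfaction, recursive feasibility and convergence to a neighborhood of the origin, assuming a common stabilizing gain and a common invariant terminal set. Other methods use polytopic tubes [3], configuration-constrained tubes [4], system level tubes [5] or scenario trees [6].

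All these methods guard against a mismatch that may change at every step. Their regions of attraction therefore lie in the maximal robust control invariant (RCI) set, even when the mismatch is constant, as in the example of [1]. Adaptive tube MPC [7] starts from the same robust problem. The recent method [8] allows model-dependent gains, but its Assumption 1 still requires a terminal set that is invariant under the whole prior mismatch. Other approaches assume open-loop stability [9], use a common gain for a multi-step model [10], or bound constraint violations instead of excluding them [11].

Without constraints, large constant uncertainty can be handled by switching [12], by selecting consistent models [13], [14], or by probing [15]. The transient bounds in [13]–[15] can give safety near the origin, but they do not determine the largest safe region. Safe identification is studied in [16].

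In this paper, CC-VT RMPC is run on one model at a time, inside constraints that leave room for the model changes still to come. The contributions are as follows.

- Theorem 1 extends [1, Theory 1] to model-dependent gains and terminal sets. It contains that result as a special case and strengthens its convergence statement.
- For bounded constraints and small disturbances, Theorem 2 shows that stabilizability of each model is necessary and sufficient. It obtains a region that, up to a factor $1-\varepsilon$, includes the maximal RCI set and can be much larger. The region comes from $r\le n+m$ steps of a convex recursion, and $r-1$ steps do not suffice in general.
- In the same regime, Theorem 3 shows that tracking at most $r+1$ references makes the region nearly maximal among all causal controllers.

Several ingredients are borrowed. The online problem is that of [1], and the use of consistent models with a finite mistake bound follows [13]. The hand-over condition adapts the switch-robust invariant sets of [17], and the count in Lemma 1 is in the spirit of the eluder dimension [18].

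Section II states the problem. Section III presents the controller, and Section IV enlarges its region of attraction. Sections V–VII contain an example, a comparison and the conclusion.

**Notation:** $\|\cdot\|$ is the $\infty$-norm or its induced matrix norm, and $\mathbb B$ is the unit ball of the relevant space. For $\psi\succ0$, $\|v\|_\psi^2=v'\psi v$. Minkowski addition is $\oplus$, the convex hull is $\mathbb{CH}$, and products of sets are taken elementwise. A polytopic set is a finite intersection of closed half-spaces, and a polytope is a bounded polytopic set. Controllers are deterministic.

## II. Problem Formulation and Preliminaries

With $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $z=[x;u]$, the system and its constraint are

$$x(t+1)=\big(P^*+\Delta P(t)\big)z(t)+w(t),\qquad z(t)\in\mathbb Z. \tag{1}$$

The following assumptions hold throughout.

**(A1)** $\mathbb Z$ is a polytopic set and $0\in\operatorname{int}\mathbb Z$.

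**(A2)** $w(t)\in\mathbb W$ and $\Delta P(t)\in\mathbb P_\Delta$ vary arbitrarily. Both sets are polytopes, $0\in\operatorname{int}\mathbb W$ and $0\in\mathbb P_\Delta$.

**(A3)** $P^*$ is an unknown constant element of a known compact set $\mathbb P\subset\mathbb R^{n\times(n+m)}$.

The setting of [1] is the case in which $\mathbb P$ is a singleton. A purely constant mismatch is the case $\mathbb P_\Delta=\{0\}$. The disturbances have *level* $\omega$ if $\mathbb W\subseteq\omega\mathbb B$ and $\mathbb P_\Delta\subseteq\omega\mathbb B$.

Two sets serve as benchmarks.

- $\mathbb X_{\rm RCI}$ is the largest set $\mathbb X$ in which every $x$ has an input with $z\in\mathbb Z$ and $\mathbb Pz\subseteq\mathbb X$. This is the maximal RCI set without disturbances.
- For $\mathbb Q\subseteq\mathbb P$, let $\mathbb X_{\max}(\mathbb Q)$ be the set of initial states from which one causal controller keeps $x^+=Pz$ within $\mathbb Z$ forever, for every constant $P\in\mathbb Q$. Put $\mathbb X_{\max}=\mathbb X_{\max}(\mathbb P)$.

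Since zero disturbances are admissible, no causal controller satisfies the constraint robustly from a state outside $\mathbb X_{\max}$.

Let $\mathcal D(\mathbb Q)$ be the linear span of the differences of elements of $\mathbb Q$. Let $p(\mathbb Q)$ be its dimension, and let $q(\mathbb Q)$ be the dimension of the span of all rows of its elements. Define

$$r(\mathbb Q)=\min\{p(\mathbb Q),q(\mathbb Q)\},\qquad r=r(\mathbb P).$$

Thus $r\le n+m$, and $r$ is at most the number of affinely entering unknown parameters.

## III. Formulation of the Controller

### A. VT-Based Structure

Choose $\nu>0$ and put $\mathbb P_\nu=\mathbb P_\Delta\oplus(\nu\mathbb B\cap\mathcal D(\mathbb P))$. A *design* consists of $\nu$ and the following data:

- a polytope $\mathbb Z_m$ with $0\in\operatorname{int}\mathbb Z_m$, called the container;
- tolerance polytopes $\overline{\mathbb W}\supseteq\mathbb W$ and $\overline{\mathbb P}_\Delta\supseteq\mathbb P_\nu$;
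- polytopic sets $\mathbb Z_0,\dots,\mathbb Z_J\subseteq\mathbb Z$;
- for each $P=[A\ B]\in\mathbb P$, a gain $K_P$ and terminal sets $\mathbb S(P,j)$, $0\le j\le J$.

Write $\Pi_P=[I;K_P]$, $A_P=A+BK_P$ and $\mathbb D=\mathbb{CH}(\overline{\mathbb P}_\Delta\mathbb Z_m)$. For a model $P$, an index $j$ and a state $x$, the tube is

$$\mathbb X_0=\{x\},\qquad \mathbb X_{k+1}=A_P\mathbb X_k\oplus Bv_k\oplus\overline{\mathbb W}\oplus\lambda_k\mathbb D. \tag{2}$$

With horizon $N\ge1$, the online problem is

$$\begin{aligned}\min_{\boldsymbol v,\ \boldsymbol\lambda\ge0}\ &\sum_{k=0}^{N-1}\|v_k\|_\psi^2\\ \text{s.t. }\ &\Pi_P\mathbb X_k\oplus[0;v_k]\subseteq\mathbb Z_j\cap\lambda_k\mathbb Z_m,\quad 0\le k<N,\\ &\mathbb X_N\subseteq\mathbb S(P,j).\end{aligned} \tag{3}$$

In any fixed direction, the support function of $\mathbb X_k$ is affine in $(x,\boldsymbol v,\boldsymbol\lambda)$. For a polytopic terminal set, (3) is therefore a convex quadratic program with $Nm+N$ variables. Let $\mathbb F(P,j)$ be the set of states at which it is feasible.

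### B. Alarms

The models *consistent* with a measured transition from $z$ to the next state $y$ form the set

$$\mathbb L(z,y)=\{P\in\mathbb P: y-Pz\in\mathbb W\oplus\mathbb P_\Delta z\}.$$

The transition is an *alarm* for $P$ if $y-Pz\notin\overline{\mathbb W}\oplus\overline{\mathbb P}_\Delta z$.

A *chain* of length $L$ consists of models $P_1,\dots,P_{L+1}\in\mathbb P$ and transitions $(z_i,y_i)$, $1\le i\le L$. Each $(z_i,y_i)$ must be an alarm for $P_i$, and $P_l\in\mathbb L(z_i,y_i)$ must hold for all $l>i$.

**Lemma 1.** (i) For every design, chain lengths are bounded.

(ii) Let $\overline{\mathbb W}=\tau\mathbb B$ and $\overline{\mathbb P}_\Delta=\delta\mathbb B$ with $\tau,\delta>0$. Let $D$ bound the diameter of $\mathbb P$, and put $\beta=(5+8D/\delta)^{-r}$. If $\mathbb W\subseteq\beta\tau\mathbb B$ and $\mathbb P_\Delta\subseteq\beta\delta\mathbb B$, every chain has length at most $r$.

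*Proof.* (i) If $l>i$ and $\|P_l-P_i\|\le\nu$, then $y_i-P_iz_i\in\mathbb W\oplus\mathbb P_\nu z_i$, contradicting the alarm. The models of a chain are thus pairwise more than $\nu$ apart, and $\mathbb P$ is compact. This argument also proves (ii) for $r=0$.

(ii) Let $r\ge1$. A chain longer than $r$ can be truncated to length $r+1$. For such a chain put $s_i=\tau+\delta\|z_i\|$ and $E_l=P_l-P_{r+2}$.

An alarm means $\|y_i-P_iz_i\|>s_i$. Consistency gives $\|y_i-P_lz_i\|\le\beta s_i$ for $l>i$. With $g=D/\delta$ and $\beta\le1/5$, it follows that

$$\|E_iz_i\|\ge s_i/2,\qquad \|E_lz_i\|\le2\beta s_i\ \ (l>i),\qquad \|E_lz_i\|\le gs_i\ \ (l<i).$$

Choose signed coordinate vectors $f_i$ with $f_i'E_iz_i=\|E_iz_i\|$, and define square matrices of order $r+1$ by

$$G_{il}=f_i'E_lz_i/s_i,\qquad H_{il}=f_l'E_lz_i/s_i.$$

Column $l$ of $G$ is a fixed linear function of $E_l$, so $\operatorname{rank}G\le p(\mathbb P)$. Column $l$ of $H$ is a fixed linear function of $f_l'E_l$, so $\operatorname{rank}H\le q(\mathbb P)$. Hence one of the two is singular.

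However, each has the form $T+U$, where $U$ is strictly upper triangular with $\|U\|\le2\beta r$. The matrix $T$ is lower triangular, with diagonal entries at least $1/2$ and other entries of modulus at most $g$. Forward substitution gives $\|T^{-1}\|\le2(1+2g)^r$. Thus

$$\|T^{-1}U\|\le4r(1+2g)^r\beta\le(4+8g)^r\beta<1.$$

Both matrices are therefore invertible, a contradiction. ∎

### C. Terminal and Hand-Over Constraints

A design is *valid* if it satisfies three conditions.

**(A4)** Each $\mathbb S=\mathbb S(P,j)$ is a nonempty polytope and, for some $\gamma=\gamma(P,j)\ge0$,

$$\Pi_P\mathbb S\subseteq\mathbb Z_j\cap\gamma\mathbb Z_m,\qquad A_P\mathbb S\oplus\overline{\mathbb W}\oplus\gamma\mathbb D\subseteq\mathbb S.$$

**(A5)** $(P\oplus\mathbb P_\Delta)\mathbb Z_j\oplus\mathbb W\subseteq\mathbb F(P,j-1)$ for all $P\in\mathbb P$ and $1\le j\le J$.

**(A6)** No chain is longer than $J$.

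Condition (A4) is the terminal condition of [1], imposed on one model at a time. It gives $\mathbb S(P,j)\subseteq\mathbb F(P,j)$, with $v_k=0$ and $\lambda_k=\gamma$. The hand-over condition (A5) allows any model that explains the last transition to take over with the next lower index.

### D. RMPC Controller

The controller stores an active model $P$, a candidate $P^c$, a model set $\mathbb Q$ and an index $j$.

**Algorithm 1.** Start with $j=J$, $\mathbb Q=\mathbb P$ and $P=P^c\in\mathbb P$. At each time $t$:

1. Solve (3) at $x(t)$. Put $v(t)=v_0^*$, apply $u(t)=K_Px(t)+v(t)$, and measure $y=x(t+1)$. Write $z=z(t)$.
2. If $(z,y)$ is an alarm for $P$, decrease $j$ by one.
3. If there was an alarm, or if $y-P^cz\notin\mathbb W\oplus\mathbb P_\nu z$, replace $\mathbb Q$ by $\mathbb Q\cap\mathbb L(z,y)$ and choose any $P^c\in\mathbb Q$.
4. If $y\in\mathbb F(P^c,j)$, set $P=P^c$.

Let $\overline\Omega_P$ be the closure of the set reachable from the origin under

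$$x^+=(P+\Delta)\Pi_Px+w,\qquad \Delta\in\overline{\mathbb P}_\Delta,\quad w\in\overline{\mathbb W}. \tag{4}$$

When $A_P$ is Schur, this is the smallest nonempty closed invariant set of (4). Define $\Omega_P\subseteq\overline\Omega_P$ in the same way, with $\Delta\in\mathbb P_\nu$ and $w\in\mathbb W$.

**Theorem 1.** Let the design be valid, and let (3) be feasible at $t=0$. Then every closed-loop run of Algorithm 1 has the following properties.

(i) *(Constraint satisfaction)* $z(t)\in\mathbb Z$ for all $t$.

(ii) *(Recursive feasibility)* The index $j$ stays nonnegative, and (3) is feasible at every $t$.

(iii) *(Convergence)* The active model is eventually equal to some $P_\infty$. There are $c>0$ and $\bar\rho\in(0,1)$, which may depend on the run, such that

$$\|v(t)\|+\operatorname{dist}\big(x(t),\overline\Omega_{P_\infty}\big)\le c\bar\rho^{\,t}.$$

(iv) *(Smaller limit set)* If also $\overline\Omega_P\subseteq\operatorname{int}\mathbb F(\tilde P,j)$ for all $P,\tilde P\in\mathbb P$ and all $j$, then (iii) holds with $\Omega_{P_\infty}$.

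*Proof.* See Appendix A. ∎

**Remark 1.** Let $\mathbb P$ be a singleton, and take $J=0$, $\mathbb Z_0=\mathbb Z$, $\overline{\mathbb W}=\mathbb W$ and $\overline{\mathbb P}_\Delta=\mathbb P_\Delta$. Then (A5) and (A6) are automatic, and Algorithm 1 is the controller of [1]. Theorem 1 recovers [1, Theory 1] and adds exponential convergence to the minimal invariant set of the uncertain system under the linear feedback. That set does not depend on the container. Asymptotic convergence to such sets is known for other controllers [2], [6].

## IV. Optimization of the Region of Attraction

In this section $\mathbb Z$ is bounded, with $R_0\mathbb B\subseteq\mathbb Z\subseteq R\mathbb B$ and $R_0>0$. Except in the converse part of Theorem 2, every $P\in\mathbb P$ is stabilizable.

A stabilizing gain makes the closed loop a contraction in some norm, uniformly for nearby models. By compactness, we can fix gains $K_P$ and a number $\kappa\ge1$ such that

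$$\|P\|\le\kappa,\qquad \sum_{k\ge0}\|\Pi_PA_P^k\|\le\kappa\qquad(P\in\mathbb P). \tag{5}$$

### A. Optimization of the Constraint Sets

Let $\mathbb C(P,\mathbb Y)$ be the set of states from which the known system $x^+=Pz$ can keep $z\in\mathbb Y$ forever. This set is monotone and positively homogeneous in $\mathbb Y$, and it is convex if $\mathbb Y$ is convex. By (5),

$$s\mathbb B\subseteq\mathbb Y\quad\Longrightarrow\quad(s/\kappa)\mathbb B\subseteq\mathbb C(P,\mathbb Y). \tag{6}$$

Define convex sets by

$$\mathbb Y_0=\mathbb Z,\qquad \mathbb Y_j=\{z\in\mathbb Z: Pz\in\mathbb C(P,\mathbb Y_{j-1})\ \text{for all }P\in\mathbb P\}. \tag{7}$$

Each step of (7) reserves room for one change of model. The next lemma shows that (3) nearly attains $\mathbb C(P,\mathbb Z_j)$.

**Lemma 2.** Let $R_1\mathbb B\subseteq\mathbb Z_j\subseteq\mathbb Z$ with $R_1>0$. Let $\mu\in(0,1)$ and $\sigma=(1-\mu)R_1/\kappa$. Take $\mathbb Z_m=\mathbb B$, $\overline{\mathbb W}=\tau\mathbb B$ and $\overline{\mathbb P}_\Delta=\delta\mathbb B$, where

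$$\tau+\delta R+R/N\le\sigma.$$

Then each $P\in\mathbb P$ has a terminal set satisfying (A4) for which $\mathbb F(P,j)\supseteq\mu\,\mathbb C(P,\mathbb Z_j)$.

*Proof.* Put $\mathbb E_0=\{0\}$ and $\mathbb E_{k+1}=A_P\mathbb E_k\oplus\sigma\mathbb B$. By (5), $\Pi_P\mathbb E_k\subseteq(1-\mu)R_1\mathbb B$. Following [19], take

$$\mathbb S=\{x:\Pi_P(A_P^kx\oplus\mathbb E_k)\subseteq\mathbb Z_j\ \text{for all }k\ge0\}.$$

The condition for $k=0$ gives $\|x\|\le R$. All later conditions with $R\|\Pi_PA_P^k\|\le\mu R_1$ are then redundant, so $\mathbb S$ is a polytope. It contains $0$ and satisfies $A_P\mathbb S\oplus\sigma\mathbb B\subseteq\mathbb S$. Hence $\mathbb E_N\subseteq\mathbb S$. Since $\mathbb D=\delta\mathbb B$, (A4) holds with $\gamma=R$.

Let $z_k=[x_k;u_k]\in\mathbb Z_j$ be an infinite trajectory of $P$. At the state $\mu x_0$, choose

$$\alpha_k=\mu(1-k/N),\qquad v_k=\alpha_k(u_k-K_Px_k),\qquad\lambda_k=R.$$

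Since $\|(\alpha_k-\alpha_{k+1})x_{k+1}\|\le R/N$, induction in (2) gives $\mathbb X_k\subseteq\alpha_kx_k\oplus\mathbb E_k$. Therefore

$$\Pi_P\mathbb X_k\oplus[0;v_k]\subseteq\alpha_kz_k\oplus(1-\mu)R_1\mathbb B\subseteq\mathbb Z_j\subseteq R\mathbb B,$$

and $\mathbb X_N\subseteq\mathbb E_N\subseteq\mathbb S$. ∎

**Theorem 2.** Let $\mathbb Z$ be bounded, let every $P\in\mathbb P$ be stabilizable, and let $\varepsilon\in(0,1)$. There are $\bar\omega>0$ and $\bar N$ such that, for disturbances of level $\bar\omega$ and $N\ge\bar N$, a valid design with $J=r$ exists and has the following properties.

(i) For every initial model $P\in\mathbb P$,

$$\mathbb F(P,r)\supseteq(1-\varepsilon)\,\mathbb C(P,\mathbb Y_r),\qquad \mathbb C(P,\mathbb Y_r)\supseteq\mathbb X_{\rm RCI}\cup R_0\kappa^{-2r-1}\mathbb B.$$

(ii) Theorem 1(iv) applies, and $\limsup_{t\to\infty}\|x(t)\|\le\frac32\kappa\max_{w\in\mathbb W}\|w\|$.

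Conversely, if $\mathbb Z$ is bounded and some $P\in\mathbb P$ is not stabilizable, no causal controller satisfies the constraint robustly from any state.

*Proof.* See Appendix B. ∎

The number $r$ of steps cannot be lowered in general, whatever controller is used.

**Property 1.** For every $n$ and $\varepsilon\in(0,1)$, there are a bounded $\mathbb Z$ and a polytope $\mathbb P$ of stabilizable models with $r=n$ such that $(1-\varepsilon)\mathbb C(P,\mathbb Y_{r-1})\not\subseteq\mathbb X_{\max}$ for all $P\in\mathbb P$.

*Proof.* For $a\ge1$, take $\mathbb P=\{[A\ I]:\|A\|\le a\}$ and $\mathbb Z=\{\|x\|\le1,\ \|u\|\le a\}$. Then $r=n$. Using $u=-Ax$, induction gives $(2a)^{-j}\mathbb Z\subseteq\mathbb Y_j$ and $(2a)^{-j}\mathbb B\subseteq\mathbb C(P,\mathbb Y_j)$.

To bound $\mathbb X_{\max}$, we construct $A$ adversarially, in the manner of [15]. Fix a controller and $x(0)\ne0$. Put $b=a/\sqrt n$ and $\phi_0=x(0)/\|x(0)\|_2$.

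Suppose that orthonormal vectors $\phi_0,\dots,\phi_t$ have been chosen, that their span contains $x(t)$, and that $A\phi_i=b\phi_{i+1}$ for $i<t$. With $h_t=\phi_t'x(t)$, the vector $g_t=A(x(t)-h_t\phi_t)+u(t)$ is already determined.

If $t<n-1$, choose the next orthonormal vector so that $g_t\in\operatorname{span}(\phi_0,\dots,\phi_{t+1})$ and $\phi_{t+1}'g_t\ge0$. Setting $A\phi_t=b\phi_{t+1}$ gives $h_{t+1}\ge bh_t$. For $t=n-1$, one of the choices $A\phi_t=\pm b\phi_0$ gives $\|x(n)\|_2\ge bh_{n-1}\ge b^n\|x(0)\|_2$.

The matrix $A/b$ is orthogonal, so $\|A\|\le a$. Hence $\mathbb X_{\max}\subseteq n^{(n+1)/2}a^{-n}\mathbb B$. For large $a$, this radius is less than $(1-\varepsilon)(2a)^{1-n}$. ∎

### B. Enlargement by References

The set $\mathbb X_{\max}$ can be nonconvex (Section V), so the feasible set of one convex program cannot always approach it. The gap is closed by references.

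A *reference* is a finite sequence $\tilde z_t=[\tilde x_t;\tilde u_t]\in\mathbb Z$, $0\le t\le L$. To *track* it, start Algorithm 1 afresh on the deviation $x(t)-\tilde x_t$ and add $\tilde u_t$ to its input.

**Lemma 3.** For every $\xi>0$ there is $\zeta_0>0$ with the following property. Suppose that the disturbances have level $\zeta_0$, that $\|x(0)-\tilde x_0\|\le\zeta_0$, and that $\|P^*\tilde z_t-\tilde x_{t+1}\|\le\zeta_0$ for $t<L$. Then, for a design and horizon independent of the reference, tracking is feasible and $\|z(t)-\tilde z_t\|\le\xi$ for $0\le t\le L$.

*Proof.* The deviation obeys the dynamics (1) with the AD

$$w(t)+\Delta P(t)\tilde z_t+P^*\tilde z_t-\tilde x_{t+1},$$

whose norm is at most $(R+2)\zeta_0$. Apply Theorem 2 with constraint set $\xi\mathbb B$, $\varepsilon=1/2$ and AD set $\bar\omega\mathbb B$. It suffices to take $(R+2)\zeta_0\le\bar\omega$ and $\zeta_0\le\xi\kappa^{-2r-1}/2$. ∎

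**Theorem 3.** Let $\mathbb Z$ be bounded, let every $P\in\mathbb P$ be stabilizable, and let $\mathbb K\subset\operatorname{int}\mathbb X_{\max}$ be compact. There are $\omega_{\mathbb K}>0$, a finite library of references and a rule for selecting them from measured states such that the following holds for disturbances of level $\omega_{\mathbb K}$.

From every $x(0)\in\mathbb K$, the controller tracks at most $r+1$ references in succession and then runs Algorithm 1 on $x$ itself. Every online problem is feasible, $z(t)\in\mathbb Z$ for all $t$, and the convergence statements of Theorems 1(iv) and 2(ii) hold.

Moreover, $\alpha\mathbb X_{\max}\subseteq\operatorname{int}\mathbb X_{\max}$ for $0<\alpha<1$. In particular, the interior is dense in $\mathbb X_{\max}$.

*Proof.* See Appendix C. ∎

## V. Example

The following example can be solved in closed form. Let $a>1$, $\mathbb P_\Delta=\{0\}$, $\mathbb W=\omega\mathbb B$, and

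$$x_1^+=x_2+w_1,\qquad x_2^+=\theta x_1+u+w_2,\qquad \|x\|\le1,\quad|u|\le a.$$

The constant $\theta\in[-a,a]$ is unknown, so $r=1$. Denote the model by $P_\theta$.

No common stabilizing gain exists, because the closed-loop determinant ranges over an interval of length $2a>2$. A time-varying $\theta$ can multiply $|x_1|$ by at least $a$ every two steps. Thus $\mathbb X_{\rm RCI}=\{0\}$, and no nonempty RCI set exists when $\omega>0$.

For known $\theta$, the input $u=-\theta x_1$ shows that $\mathbb C(P_\theta,\mathbb Z)=\mathbb B$. Hence

$$\mathbb Y_1=\{z\in\mathbb Z:a|x_1|+|u|\le1\},\qquad\mathbb C(P_0,\mathbb Y_1)=a^{-1}\mathbb B.$$

Without disturbances, the first nonzero value of $x_1$ must have modulus at most $1/a$, and the following transition reveals $\theta$. Therefore

$$\mathbb X_{\max}=\{0<|x_1|\le1/a,\ |x_2|\le1\}\cup\{x_1=0,\ |x_2|\le1/a\}.$$

| Method | Region guaranteed as $\omega\to0$ | Area |
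|---|---|---|
| Any method robust to time-varying $\theta$ | empty | $0$ |
| Theorem 2, initial model $P_0$ | interior of $a^{-1}\mathbb B$ | $4/a^2$ |
| Theorem 3 | interior of $\mathbb X_{\max}$ | $4/a$ |

An explicit design works for every $N\ge1$ and $\omega\le1/(32a^2+2)$. Take $J=1$, $\nu=1/2$, $\overline{\mathbb P}_\Delta=\mathbb P_\nu$, $K_{P_\theta}=[-\theta\ \ 0]$ and $\mathbb Z_m=\mathbb Z_0=\mathbb Z$, together with

$$\begin{aligned}\overline{\mathbb W}&=\{|w_1|\le\omega,\ |w_2|\le(8a-1)\omega\},\\ \mathbb Z_1&=\{a|x_1|+|u|\le1-2\omega,\ |x_2|\le1-\omega\},\\ \mathbb S(P_\theta,j)&=\{|x_1|\le s_j,\ |x_2|\le s_j-\omega\},\end{aligned}$$

where $s_0=1$ and $s_1=(1-2\omega)/(a+|\theta|)$.

Condition (A4) holds with $\gamma=s_j$, since $8a\omega\le s_j/2$. Every successor of $\mathbb Z_1$ lies in $\mathbb S(P_\theta,0)$, which gives (A5). The first alarm of a chain forces $(2a-\frac12)|x_1|>(8a-2)\omega$, that is, $|x_1|>4\omega$. Any two parameters consistent with that transition then differ by less than $1/2$. This excludes a second alarm and gives (A6).

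## VI. Discussion

Suppose that a controller satisfies the constraint for every time-varying sequence of models in $\mathbb P$. The states it can visit form an RCI set, so its region lies in $\mathbb X_{\rm RCI}$. This applies to [1] and [3]–[6], for every tube shape and horizon. For constant mismatch and small disturbances, Theorem 2 matches this bound up to $1-\varepsilon$ and can exceed it, as the example shows. Theorem 3 approaches the bound that applies to all controllers.

For AD of any size, a comparison with fixed-gain tube methods is still possible.

**Property 2.** Let $\mathbb P$ be a polytope, $\mathbb P_\Delta=\{0\}$ and $\mathbb Z\subseteq R\mathbb B$. Suppose that $\Pi=[I;K]$ and a nonempty polytope $\mathbb S$ satisfy $\Pi\mathbb S\subseteq\mathbb Z$ and $\mathbb P\Pi\mathbb S\oplus\mathbb W\oplus\eta\mathbb B\subseteq\mathbb S$ for some $\eta>0$.

Call $(x,\boldsymbol v)$ *safe* if $u_k=Kx_k+v_k$ respects $\mathbb Z$ and gives $x_N\in\mathbb S$ for all sequences in $\mathbb P$ and $\mathbb W$. For each $\varepsilon\in(0,1)$, there is a valid design with $(1-\varepsilon)x\in\mathbb F(P,J)$ for all safe pairs and all $P\in\mathbb P$.

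*Proof.* Let $\mathbb G$ be the set of pairs that are safe for $\mathbb W\oplus\varepsilon\eta\mathbb B$. It is a polytope, because only vertex sequences need to be checked. It contains $\mathbb S\times\{0\}$, and $0\in\mathbb S$ as in Appendix A.

If $(x,\boldsymbol v)$ is safe, then $(1-\varepsilon)(x,\boldsymbol v)\in\mathbb G$. Indeed, its trajectory under $w+\varepsilon d$, with $\|d\|\le\eta$, is a convex combination of that of $(x,\boldsymbol v)$ under $w$ and that of $(0,0)$ under $w+d$.

Take $K_P=K$, $\mathbb S(P,j)=\mathbb S$, $\mathbb Z_m=\mathbb B$, $\overline{\mathbb W}=\mathbb W$, $\nu=\varepsilon\eta/R$ and $\overline{\mathbb P}_\Delta=\nu\mathbb B$. For all $j$, put

$$\mathbb Z_j=\{\Pi x+[0;v_0]:(x,\boldsymbol v)\in\mathbb G\}.$$

Then (A4) holds with $\gamma=R$. Every successor of a pair in $\mathbb G$, with $\boldsymbol v$ shifted and padded by zero, lies in $\mathbb G$. Thus every pair in $\mathbb G$ is feasible for (3) with $\lambda_k=R$, and (A5) follows. Lemma 1(i) supplies $J$. ∎

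The online problem has $Nm+N$ variables, as in [1]. When $\mathbb P$ is a polytope, Steps 2–4 are linear feasibility problems. Gains and terminal sets are needed only for candidates that actually occur.

The general constructions have costs. The sets $\mathbb Z_j$ may have many facets, the horizon in Theorem 2 may be long, and its disturbance level decreases rapidly with $r$. Theorem 3 gives no bound on the library size or on $\omega_{\mathbb K}$. Near-maximality at a prescribed disturbance level is not claimed.

## VII. Conclusion

The guarantees of CC-VT RMPC do not require a gain or an invariant set common to all values of a constant mismatch. It is enough to reserve room for finitely many falsified models. For bounded constraints, stabilizable models and small disturbances, at most $r\le n+m$ such reserves are needed, and finitely many references make the region of attraction nearly maximal. Efficient construction of those references is left open.

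## VIII. Appendix

### A. Proof of Theorem 1

(i), (ii) The set $\mathbb Q$ always contains $P^*$, so Step 3 is well defined. We show by induction that $j\ge0$, that $x(t)\in\mathbb F(P,j)$, and that $P$ and all elements of $\mathbb Q$ are consistent with all earlier alarms. The constraint for $k=0$ in (3) then gives $z(t)\in\mathbb Z_j\subseteq\mathbb Z$.

Suppose first that there is no alarm at time $t$. Since $z(t)\in\lambda_0^*\mathbb Z_m$,

$$x(t+1)\in Pz(t)\oplus\overline{\mathbb W}\oplus\lambda_0^*\mathbb D=\mathbb X_1.$$

Use the shifted sequences $(v_1^*,\dots,v_{N-1}^*,0)$ and $(\lambda_1^*,\dots,\lambda_{N-1}^*,\gamma)$. By monotonicity of (2), the new tube satisfies $\mathbb X_k^+\subseteq\mathbb X_{k+1}$ for $k<N$. This gives the stage constraints for $k<N-1$, and it gives $\mathbb X_{N-1}^+\subseteq\mathbb S(P,j)$. Condition (A4) supplies the last stage and terminal constraints. Hence $x(t+1)\in\mathbb F(P,j)$, and Step 4 preserves the induction hypothesis. For the optimal value $V$ of (3) with this fixed $(P,j)$, we also obtain

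$$V(x(t+1))\le V(x(t))-\|v(t)\|_\psi^2. \tag{8}$$

Suppose next that there is an alarm. The active models at all alarms so far, followed by $P^*$, form a chain. Its length is $J-j+1$, where $j$ is the index before Step 2. By (A6), $j\ge1$. The new candidate lies in $\mathbb L(z(t),x(t+1))$, so (A5) gives $x(t+1)\in\mathbb F(P^c,j-1)$. Step 4 therefore activates it, which completes the induction.

(iii) A candidate discarded without an alarm is more than $\nu$ away from every element of $\mathbb L(z,y)$, and hence from every later candidate. By compactness, this happens finitely often. There are at most $J$ alarms, and $P$ changes at most once after the last candidate update. Thus there is a time $T$ after which no alarm or update occurs. Write $P=P_\infty$ and $\mathbb S=\mathbb S(P,j)$.

*Contraction.* Iterating $A_P\mathbb S\oplus\overline{\mathbb W}\subseteq\mathbb S$ shows that the sets $\bigoplus_{i<k}A_P^i\overline{\mathbb W}$ have bounded diameters. Since $0\in\operatorname{int}\overline{\mathbb W}$, the matrix $A_P$ is Schur. The closed invariant set $\mathbb S$ therefore contains $0$, and hence contains $\overline{\mathbb W}$.

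Let $|\cdot|_{\mathbb S}$ be the gauge of $\mathbb S$, and choose $\rho\in(0,1)$ with $(1-\rho)\mathbb S\subseteq\overline{\mathbb W}$. For $\Delta\in\overline{\mathbb P}_\Delta$ and $M=(P+\Delta)\Pi_P$, (A4) and a comparison of support functions give

$$M\mathbb S\oplus\overline{\mathbb W}\subseteq\mathbb S,\qquad M\mathbb S\subseteq\rho\mathbb S. \tag{9}$$

For $t\ge T$, the absence of alarms gives

$$x(t+1)=M(t)x(t)+\bar w(t)+b(t). \tag{10}$$

Here $M(t)$ is as in (9), $\bar w(t)\in\overline{\mathbb W}$, and $b(t)=(P+\Delta(t))[0;v(t)]$. Thus $|b(t)|_{\mathbb S}\le c_1\|v(t)\|_\psi$ for some $c_1>0$.

Put $d(x)=\max\{|x|_{\mathbb S}-1,0\}$ and write $x=x^\circ+d(x)x^\circ$ with $x^\circ\in\mathbb S$. Applying the two inclusions of (9) to these two terms yields $d(x(t+1))\le\rho\,d(x(t))+c_1\|v(t)\|_\psi$. By convexity of the square,

$$d(x(t+1))^2\le\rho\,d(x(t))^2+\frac{c_1^2}{1-\rho}\|v(t)\|_\psi^2. \tag{11}$$

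*Decay of the cost.* Hoffman's bound [20] states that the distance from a point to a nonempty set $\{\xi:G\xi\le g\}$ is at most its largest constraint violation times a constant depending only on $G$.

The choice $v_k=0$, $\lambda_k=\gamma$ is feasible at $x^\circ$. At $x$, it violates the linear inequalities of (3) by at most a constant times $d(x)$. Hence $V(x)\le c_2d(x)^2$ on $\mathbb F(P,j)$ for some $c_2$.

Put $c_3=(1-\rho)/c_1^2$ and $U=V+c_3d^2$. Equations (8) and (11) give

$$U(x(t+1))\le U(x(t))-c_3(1-\rho)d(x(t))^2\le\Big(1-\frac{c_3(1-\rho)}{c_2+c_3}\Big)U(x(t)).$$

Since $\|v(t)\|_\psi^2\le U(x(t))$, the sequence $v(t)$ decays exponentially.

*Limit set.* Define $\hat x(T)=0$ and $\hat x(t+1)=M(t)\hat x(t)+\bar w(t)$. Then $\hat x(t)\in\overline\Omega_P$. By (9) and (10), the error $e=x-\hat x$ satisfies

$$|e(t+1)|_{\mathbb S}\le\rho|e(t)|_{\mathbb S}+c_1\|v(t)\|_\psi.$$

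Thus $e(t)$ decays exponentially. Enlarging $c$ covers the finitely many times before $T$.

(iv) The set $\overline\Omega_P\subseteq\mathbb S$ is compact. By (iii), $x(t)$ eventually lies in $\mathbb F(P^c,j)$, so Step 4 forces $P=P^c$. Since Step 3 is no longer triggered, (10) holds with $\Delta(t)\in\mathbb P_\nu$ and $\bar w(t)\in\mathbb W$. The comparison trajectory $\hat x$ then lies in $\Omega_P$. ∎

### B. Proof of Theorem 2

*The sets $\mathbb Y_j$.* By (5), (6) and induction, $R_0\kappa^{-2j}\mathbb B\subseteq\mathbb Y_j$. Hence $R_0\kappa^{-2r-1}\mathbb B\subseteq\mathbb C(P,\mathbb Y_r)$.

Put $\mathbb Y_*=\{z\in\mathbb Z:\mathbb Pz\subseteq\mathbb X_{\rm RCI}\}$. Then $\mathbb X_{\rm RCI}\subseteq\mathbb C(P,\mathbb Y_*)$ for every $P$. Consequently $\mathbb Y_*\subseteq\mathbb Y_{j-1}$ implies $\mathbb Y_*\subseteq\mathbb Y_j$. As $\mathbb Y_*\subseteq\mathbb Y_0$, the second inclusion in (i) follows.

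*The design.* Put $\mu=1-\varepsilon/(3r+1)$, so that $\mu^{3r+1}\ge1-\varepsilon$. Take $\mathbb Z_0=\mathbb Z$. Each $\mathbb Y_j$ is a bounded convex neighborhood of the origin, so there are polytopes with

$$\mu^{3j}\mathbb Y_j\subseteq\mathbb Z_j\subseteq\mu^{3j-1}\mathbb Y_j,\qquad1\le j\le r.$$

All $\mathbb Z_j$ contain $R_1\mathbb B$, where $R_1=(1-\varepsilon)R_0\kappa^{-2r}$. Define

$$\sigma=\frac{(1-\mu)R_1}{\kappa},\quad\delta=\frac{\sigma}{3R},\quad\tau=\frac{\mu\sigma}{3\kappa},\quad\nu=\frac\delta2,\quad\bar N=\Big\lceil\frac{3R}{\sigma}\Big\rceil,$$

$$\bar\omega=(5+16\kappa/\delta)^{-r}\min\{\tau,\delta/2\}.$$

Use the container, tolerances and terminal sets of Lemma 2. Then $\mathbb W\subseteq\tau\mathbb B$ and $\mathbb P_\nu\subseteq\delta\mathbb B$, as a design requires. Lemma 2 gives (A4), and Lemma 1(ii) with $D=2\kappa$ gives (A6). Also,

$$\mathbb F(P,r)\supseteq\mu\,\mathbb C(P,\mathbb Z_r)\supseteq\mu^{3r+1}\mathbb C(P,\mathbb Y_r),$$

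which completes (i).

To verify (A5), let $1\le j\le r$, so that $\mu\ge3/4$. Write $\mathbb C=\mathbb C(P,\mathbb Z_{j-1})$. For $z\in\mathbb Z_j$, (7) gives

$$Pz\in\mu^{3j-1}\mathbb C(P,\mathbb Y_{j-1})\subseteq\mu^2\mathbb C.$$

The disturbances add a vector of norm at most $\bar\omega(R+1)\le\delta R/2+\tau\le\sigma/2\le\mu\sigma$. By (6), this vector lies in $\mu(1-\mu)\mathbb C$. The successor thus lies in $\mu\mathbb C\subseteq\mathbb F(P,j-1)$.

*Proof of (ii).* Along a trajectory of (4) from the origin, (5) shows that $m_t=\max_{k\le t}\|\Pi_Px(k)\|$ satisfies $m_t\le\kappa(\tau+\delta m_t)$. Since $\kappa\delta\le1/3$,

$$\overline\Omega_P\subseteq\tfrac32\kappa\tau\mathbb B=\tfrac12\mu\sigma\mathbb B.$$

Every $\mathbb F(\tilde P,j)$ contains $\mu\sigma\mathbb B$, by Lemma 2 and (6). Hence Theorem 1(iv) applies. The same estimate with $\mathbb W$ in place of $\overline{\mathbb W}$ bounds $\Omega_P$ by the stated radius.

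*Converse.* If $[A\ B]\in\mathbb P$ is not stabilizable, there is a nonzero complex row vector $f$ with $fA=\ell f$, $fB=0$ and $|\ell|\ge1$. Choose $w_0$ with $\pm w_0\in\mathbb W$ and $fw_0\ne0$, and take $\Delta P=0$. At each step, one of the two signs gives

$$|fx(t+1)|^2\ge|fx(t)|^2+|fw_0|^2.$$

The state is therefore unbounded for every input. ∎

### C. Proof of Theorem 3

Put $R_2=R_0\kappa^{-2r-1}/2$. For small disturbances, the design of Theorem 2 with $\varepsilon=1/2$ is feasible on $R_2\mathbb B$. It remains to reach this cube.

**Claim.** Let $\mathbb Q\subseteq\mathbb P$ be nonempty and compact, let $x_0\in\mathbb X_{\max}(\mathbb Q)$, and let $0<\alpha<1$. There are $\zeta>0$ and a finite library with the following property. If $P^*\in\mathbb P$,

$$\operatorname{dist}(P^*,\mathbb Q)\le\zeta,\qquad\|x(0)-\alpha x_0\|\le\zeta,$$

and the disturbances have level $\zeta$, then tracking at most $r(\mathbb Q)+1$ references is feasible, respects $\mathbb Z$, and brings the state into $R_2\mathbb B$.

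We use induction on $r(\mathbb Q)$. Take a controller witnessing $x_0\in\mathbb X_{\max}(\mathbb Q)$ and run it without disturbances. Up to and including the first time at which $\mathbb Qz_t$ is not a singleton, all models in $\mathbb Q$ produce the same pairs $z_t=[x_t;u_t]\in\mathbb Z$.

*Case 1: $\mathbb Qz_t$ is a singleton for all $t$.* This includes the base case $r(\mathbb Q)=0$. Apply Lemma 3 with $\xi=\min\{(1-\alpha)R_0,R_2\}$ to the reference

$$\tilde z_t=\alpha(1-t/L)z_t,\qquad0\le t\le L.$$

Since $\|P^*\tilde z_t-\tilde x_{t+1}\|\le\zeta R+R/L$, the lemma applies for large $L$ and small $\zeta$. Then $z(t)\in\alpha\mathbb Z\oplus(1-\alpha)R_0\mathbb B\subseteq\mathbb Z$, and $x(L)\in R_2\mathbb B$.

*Case 2: there is a first $L$ for which $\mathbb Qz_L$ is not a singleton.* For $y\in\mathbb Qz_L$, put

$$\mathbb Q_y=\{P\in\mathbb Q:Pz_L=y\}.$$

All models in $\mathbb Q_y$ produce the same history up to the state $y$. The continuation of the witnessing controller therefore shows that $y\in\mathbb X_{\max}(\mathbb Q_y)$.

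Every matrix in $\mathcal D(\mathbb Q_y)$ annihilates $z_L$, whereas some matrix in $\mathcal D(\mathbb Q)$ does not. Both $p$ and $q$ thus decrease, and $r(\mathbb Q_y)<r(\mathbb Q)$. The induction hypothesis for $(\mathbb Q_y,y,\alpha)$ provides a number $\zeta_y$ and a finite library.

There is $\chi_y\in(0,\zeta_y/2]$ such that

$$P\in\mathbb Q,\quad\|Pz_L-y\|\le2\chi_y\quad\Longrightarrow\quad\operatorname{dist}(P,\mathbb Q_y)\le\zeta_y/2. \tag{12}$$

Otherwise, compactness would give a point of $\mathbb Q_y$ at distance at least $\zeta_y/2$ from $\mathbb Q_y$. Cover the compact set $\mathbb Qz_L$ by finitely many open balls with centers $y_i\in\mathbb Qz_L$ and radii $\chi_i=\chi_{y_i}$. Put $\chi=\min_i\chi_i$.

Take $\xi=\min\{(1-\alpha)R_0,\alpha\chi/(4\kappa)\}$ and the corresponding $\zeta_0$ of Lemma 3. Choose $\zeta>0$ with

$$(R+1)\zeta\le\zeta_0,\qquad(2R+1)\zeta\le\alpha\chi/4,$$

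and track $\tilde z_t=\alpha z_t$ for $0\le t\le L$. For $t<L$ we have $\|P^*\tilde z_t-\tilde x_{t+1}\|\le\zeta R$. Lemma 3 therefore applies, and the constraint holds as in Case 1.

Let $P\in\mathbb Q$ satisfy $\|P-P^*\|\le\zeta$. Then

$$x(L+1)-\alpha Pz_L=P^*(z(L)-\alpha z_L)+\alpha(P^*-P)z_L+\Delta P(L)z(L)+w(L),$$

and hence

$$\|x(L+1)-\alpha Pz_L\|\le\kappa\xi+(2R+1)\zeta\le\alpha\chi/2. \tag{13}$$

Because the balls cover $\mathbb Qz_L$, some index $i$ satisfies $\|x(L+1)-\alpha y_i\|\le\frac32\alpha\chi_i$. The controller selects the first such index, which requires only the measured state.

For the selected index, (13) gives $\|Pz_L-y_i\|\le2\chi_i$. By (12),

$$\operatorname{dist}(P^*,\mathbb Q_{y_i})\le\zeta+\zeta_{y_i}/2\le\zeta_{y_i}.$$

Also $\|x(L+1)-\alpha y_i\|\le\zeta_{y_i}$ and $\zeta\le\zeta_{y_i}$. The library for $y_i$ therefore finishes the task with at most $r(\mathbb Q)$ further references. The union of these libraries is finite, which proves the claim.

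Now take $\mathbb Q=\mathbb P$. Every point of $\mathbb K$ has the form $\alpha x_0$ with $x_0\in\mathbb X_{\max}$ and $0<\alpha<1$. Finitely many of the open balls supplied by the claim cover $\mathbb K$. Take the union of their libraries, and let $\omega_{\mathbb K}$ be the minimum of their numbers $\zeta$ and the level $\bar\omega$ of the final design. Once the state is in $R_2\mathbb B$, Theorems 1 and 2 give the remaining guarantees.

Finally, for any $x_0\in\mathbb X_{\max}$ and $0<\alpha<1$, the claim followed by the final design gives a safe causal controller on a neighborhood of $\alpha x_0$. Hence $\alpha x_0\in\operatorname{int}\mathbb X_{\max}$. ∎
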